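# Recursive Neural Filters and Lookup Tables: A Short Proof of Finite-Horizon Convergence

Claude

*Autonomous unpublished manuscript*

Lo and Yu showed that a sigmoidal network with one hidden layer and output feedbacks can approximate the minimum-variance filter in mean square to any accuracy. Their theorem assumes a finite time horizon, a square-integrable signal, and measurements with compact range. Their proof stores the measurements in a delay line and then invokes the universal approximation theorem for feedforward networks.

This paper gives a short proof that uses neither. The optimal filter is approximated by a finite lookup table, whose entries are then taken as the output weights of a network. Apart from basic integration and Hilbert space theory, the only result quoted is that a finite measure is determined by its Fourier transform.

Under the same assumptions, the proof shows that one scalar feedback is enough, whatever the horizon and the dimension of the measurements. No convergence rate is claimed.

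*Keywords*—Conditional expectation, lookup table, minimum variance, optimal filtering, output feedback, recursive neural filter.

## I. INTRODUCTION

In discrete-time filtering, a signal $x_n\in\mathbb R^{N_x}$ is to be estimated at each time $n=1,\dots,N$ from the measurements $y^n=(y_1,\dots,y_n)$, where $y_k\in\mathbb R^{N_y}$. The estimate with the least mean square error is
$$\hat x_n=E[x_n\mid y^n].$$
For linear Gaussian models, the Kalman filter computes it recursively. For most other models no such formula is available, and Lo [1] proposed training a recurrent neural network instead. The main theorem of Lo and Yu [2, Sec. V] justifies this proposal for networks with output feedbacks. For square-integrable signals and measurements with compact range, a sigmoidal network with one hidden layer and $N_y(N-1)$ feedbacks can approximate $\hat x_1,\dots,\hat x_N$ arbitrarily well in mean square.

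The proof in [2] passes the measurements through a nonlinear delay line and checks that no information is lost. It represents the $N$ conditional expectations as Borel functions of the contents of that line, joins them into one function, and constructs a measure for which this function is square-integrable. The approximation itself is then supplied by the theorem of Hornik, Stinchcombe, and White [3, Cor. 2.2]. This imported result is exactly the case $N=1$ of the theorem being proved, as one sees by taking $x_1=f(y_1)$.

The purpose of this paper is to prove the whole theorem directly, that case included. We put finitely many yes-or-no questions to each measurement and record the answers as the binary digits of one integer. The next integer and the current estimate can then be read from a finite table. A difference of two steep sigmoids selects an entry of the table, so a single hidden layer can do the reading.

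Section II describes the networks. Section III shows that finitely many questions suffice for any given accuracy. The theorem is stated and proved in Section IV, and Section V summarizes what has been saved.

The closest later proof known to us is that of Bishop and Bonilla [4, Thm. 1], who treat deep rectifier networks and unbounded measurements. They add a time counter to the delay line, again join the conditional expectations into one function, and again quote a universal approximation theorem. Gonon and Ortega [5, Cor. III.6] also combine a delay line with such a theorem, in the setting of reservoir computing.

The ingredients used here have earlier sources. The Fourier argument in Section III is that of Cramér and Wold [6]. Cybenko [7] applied it to feedforward networks, and a related argument treats trigonometric reservoirs in [5]. Simulating a finite machine with a node for each pair of a state and an input is Minsky's construction [8]. Siegelmann [9] simulated finite machines using any activation function with two different limits. Hammer [10] approximated measurable maps on sequences in probability by quantizing the inputs and packing them into the digits of a small state, which a separate feedforward network decodes. Our contribution is to combine these ideas so that one hidden layer performs the quantization, the memory update, and the estimation in the same time step.

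## II. NETWORKS WITH OUTPUT FEEDBACKS

A multilayer perceptron with output feedbacks (MLPWOF) having one hidden layer of $M$ nodes is a recursion
$$(\beta_n,\alpha_n)=w_0+\sum_{m=1}^M w_m\,a\big(A_m(y_n,\beta_{n-1},\alpha'_{n-1})\big).\tag{1}$$
Here $\alpha_n\in\mathbb R^{N_x}$ is the estimate, and $\beta_n\in\mathbb R^J$ is the vector of *free feedbacks*, started at $\beta_0=0$ as in [2]. The vector $\alpha'_n$ of *teacher-influenced feedbacks* consists of a fixed, possibly empty, set of components of $\alpha_n$. Its initial value will play no role. The weights are the vectors $w_m$ and the coefficients of the real affine functions $A_m$. They do not depend on $n$.

The activation function $a$ is assumed to be *sigmoidal*, by which we mean bounded and Borel measurable, with limits $a(-\infty)\ne a(+\infty)$. This class contains $\tanh$ and every squashing function in the sense of [3], so it covers the activation functions used in the proof in [2].

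For a given choice of feedbacks, the best error achievable with $M$ nodes is
$$r(M)=\inf_{\text{weights}}\ \frac1N\sum_{n=1}^N E\|\alpha_n-\hat x_n\|^2 .$$
This is written as a minimum in [2]. We write an infimum so as not to presume that it is attained.

## III. THRESHOLD TESTS OF THE MEASUREMENTS

Let $y_1,\dots,y_N$ take values in a compact set $\Lambda\subset\mathbb R^{N_y}$. A *test* is a function $h(y)=\mathbf 1\{\ell(y)>0\}$, where $\ell$ is affine and
$$0<|\ell(y_n)|<1\quad\text{almost surely, for } n=1,\dots,N.\tag{2}$$
The constant $1$ is a test. For each vector $v$, so is $\mathbf 1\{v\cdot y>t\}$ for all but countably many $t$: exclude the atoms of $v\cdot y_1,\dots,v\cdot y_N$, and take $\ell(y)=\delta(v\cdot y-t)$ with $\delta>0$ small.

*Lemma:* For each $n\le N$, the linear combinations of the products
$$g_1(y_1)\,g_2(y_2)\cdots g_n(y_n),\qquad g_1,\dots,g_n\text{ tests},\tag{3}$$
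are dense in the space of square-integrable $\sigma(y^n)$-measurable random variables.

*Proof:* Let $z$ in this space be orthogonal to all products (3). We must show that $z=0$. On $\Lambda$, the function $e^{iv\cdot y}$ is a uniform limit of step functions of $v\cdot y$ whose jumps avoid the excluded values of $t$. These step functions are complex linear combinations of tests. Multiplying $n$ such approximations gives
$$E\big[z\,e^{i(v_1\cdot y_1+\cdots+v_n\cdot y_n)}\big]=0\qquad\text{for all }v_1,\dots,v_n.$$
Two finite Borel measures on a Euclidean space with the same Fourier transform are equal [11, Sec. 29]. Applying this to the measures $B\mapsto E[z^{\pm}\mathbf 1\{y^n\in B\}]$ shows that $z$ has integral zero over every event in $\sigma(y^n)$. Hence $z=0$ almost surely. □

## IV. CONVERGENCE TO THE MINIMUM-VARIANCE FILTER

The theorem of [2] is the case $J=N_y(N-1)$ of the following statement.

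*Theorem:* Let $x_n$ and $y_n$, $n=1,\dots,N$, be random vectors on one probability space, with $N$ finite. Suppose that $E\|x_n\|^2<\infty$ for all $n$, that the $y_n$ take values in a compact set, and that $a$ is sigmoidal. Fix the number $J$ of free feedbacks, with $J\ge1$ if $N\ge2$.

1) For the MLPWOF (1) without teacher-influenced feedbacks, $r(M)$ is nonincreasing and tends to zero as $M\to\infty$.

2) The same holds for any choice of teacher-influenced feedbacks.

*Proof:* An extra node or feedback has no effect if its outgoing weights are zero. Thus $r(M)$ is nonincreasing, and both parts reduce to the following claim. For each $\varepsilon>0$, some network whose only feedback is one free scalar (none if $N=1$) satisfies $E\|\alpha_n-\hat x_n\|^2<\varepsilon$ for all $n$.

*The table.* Apply the lemma to the components of $\hat x_n$. This gives a linear combination $u_n$ of products (3), with coefficients in $\mathbb R^{N_x}$, such that $E\|u_n-\hat x_n\|^2<\varepsilon$. List the tests occurring in $u_1,\dots,u_N$ as $h_1,\dots,h_{K-1}$, append $h_K=1$, and let $\ell_j$ be the affine function of $h_j$. Define
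$$s_0=0,\qquad s_n=2^Ks_{n-1}+\sum_{j=1}^K2^{j-1}h_j(y_n).\tag{4}$$
In binary, $s_n$ consists of $n$ blocks of $K$ digits. The $k$th block lists the outcomes of the tests on $y_k$ and begins with $h_K=1$. So $s_{n-1}$ lies in $S=\{0,\dots,2^{K(N-1)}-1\}$, and it determines both $n$ and all outcomes before time $n$.

Once these are known, $u_n$ is a known linear combination of $h_1(y_n),\dots,h_K(y_n)$, by (3). So is $s_n$, by (4) and $h_K=1$. Hence there is a table of vectors $c_j(s)\in\mathbb R^{1+N_x}$, $s\in S$, such that
$$(s_n,u_n)=\sum_{j=1}^K c_j(s_{n-1})\,h_j(y_n),\qquad n=1,\dots,N.\tag{5}$$
For values of $s$ that never occur, put $c_j(s)=0$.

*The network.* For $\lambda>0$, let
$$G_\lambda(p,q)=\frac{a\big(\lambda(p+q)\big)-a\big(\lambda(p-\tfrac12)\big)}{a(+\infty)-a(-\infty)} .$$
If $0<|q|<1$ and $p_\lambda$ tends to an integer $p$ as $\lambda\to\infty$, then
$$G_\lambda(p_\lambda,q)\longrightarrow\mathbf 1\{p=0\}\,\mathbf 1\{q>0\}.\tag{6}$$
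Indeed, the two arguments of $a$ tend to the same infinity unless $p=0$ and $q>0$. In that case the first tends to $+\infty$ and the second to $-\infty$.

Now consider the recursion
$$(\beta_n,\alpha_n)=\sum_{s\in S}\sum_{j=1}^K c_j(s)\,G_\lambda\big(\beta_{n-1}-s,\ \ell_j(y_n)\big),\qquad\beta_0=0.\tag{7}$$
It has the form (1) with one free feedback. If $N=1$, only $\beta_0=0$ is ever read, and the feedback can be deleted.

Let $\lambda\to\infty$. If $\beta_{n-1}\to s_{n-1}$ almost surely, then by (2) and (6) the right side of (7) tends almost surely to the right side of (5). Since $\beta_0=s_0$, induction gives $(\beta_n,\alpha_n)\to(s_n,u_n)$ almost surely for all $n\le N$. The outputs $\alpha_n$ are bounded uniformly in $\lambda$, because $a$ is bounded. By dominated convergence,
$$E\|\alpha_n-\hat x_n\|^2\longrightarrow E\|u_n-\hat x_n\|^2<\varepsilon ,$$
so (7) satisfies the claim for large $\lambda$. □

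Compactness can be dropped with little change. Require of a test only that $\ell(y_n)\neq0$ almost surely for all $n$. The lemma still holds, with bounded pointwise limits of step functions in place of uniform limits. In (7), replace each $\ell_j$ by $\ell_j/C$. The induction then works almost surely on the event that $|\ell_j(y_n)|<C$ for all $j$ and $n$, and the probability of this event tends to one as $C\to\infty$. The bound on $\alpha_n-u_n$ depends on neither $C$ nor $\lambda$. Hence $E\|\alpha_n-u_n\|^2$ can be made arbitrarily small by choosing first $C$ and then $\lambda$ large.

The theorem also holds for the rectifier $a(t)=\max(t,0)$ used in [4]. The function $a(t+1)-a(t)$ is then sigmoidal, and each node using it can be replaced by two rectifier nodes.

## V. CONCLUSION

On a finite horizon, the convergence theorem of Lo and Yu follows from a density lemma, the table (5), and the limit (6). Compared with the delay-line proofs in [2] and [4], this argument has the following advantages.

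1) It quotes no approximation theorem for neural networks. The network is written down in (7).

2) It approximates each $\hat x_n$ separately, on the original probability space. No piecewise target function or auxiliary measure on the network's inputs has to be constructed.

3) It never recovers a measurement from the network's state. The activation function therefore need not be injective, monotone, or continuous.

4) It treats all measurement distributions alike. The construction in [2] infers the time from the zero entries of the delay line, and needs an adjustment when a measurement vanishes with positive probability.

5) It uses one scalar feedback in place of $N_y(N-1)$.

Like the original, the result is an existence theorem. The network (7) uses $(K+1)2^{K(N-1)}$ hidden nodes and large weights, and the lemma gives no bound on $K$. Nothing is asserted about training or about accuracy after time $N$.
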